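# Reinforcement Learning with Unrecorded Lookahead Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning with one-step lookahead, where the outcomes of all actions are revealed before one is chosen. Known regret guarantees for this model rely on recording these outcomes and planning with their empirical distribution. We ask whether the learner needs to see them at all. In our setting, the learner hands a policy to an agent who sees the lookahead, and the rejected options are never reported.

We prove that learning the model then becomes intractable: with only four states, reward-free exploration needs superpolynomially many episodes. Nevertheless, the regret rates do not change. One model-free algorithm matches the full-feedback rates for both reward and transition lookahead. It randomizes between current and past value estimates, which by the envelope theorem measures how much the Bellman backup has changed. Finally, suppose that even the collected rewards are hidden, and that one action always pays zero. We show that the minimax regret with reward lookahead is then $\tilde\Theta(H^{4/3}S^{1/3}K^{2/3})$ for large $K$.

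## 1 Introduction

In many sequential problems, the outcome of each action is visible just before one of them has to be chosen. A driver sees which roads are open, and a trader sees the current quotes. Merlis (2024) modeled this as reinforcement learning (RL) with one-step reward or transition lookahead. For $S$ states, $A$ actions, horizon $H$ and $K$ episodes, that work gives algorithms with tight regret against the best lookahead policy. Both algorithms store every observed vector of outcomes and plan with the empirical distribution of these vectors.

Lookahead therefore plays two roles: it guides the action, and it serves as training data. In applications, the two often come apart. A navigation service receives the route that was driven, but not the roads that the driver found blocked. A firm that instructs a broker hears about the trades, but not about the declined quotes. This leads to our question: *must the learner see the lookahead, or is it enough that someone acts on it?*

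The difficulty is selection bias. A reported outcome is one that beat all the others, and the others may depend on it arbitrarily. When the learner changes its value estimates, it cannot tell what would have happened on past visits.

We answer the question for *on-path feedback*, where only the realized trajectory is reported, and for *choice feedback*, where the rewards are withheld as well. Up to logarithmic factors, the results are as follows.

| Feedback | Regret, reward lookahead | Regret, transition lookahead | Reward-free exploration |
|---|---|---|---|
| Full | $\sqrt{H^3SAK}+H^3S^2A$ (Merlis, 2024) | $\sqrt{H^2SK}(\sqrt H+\sqrt A)+H^3S^4A^3$ (Merlis, 2024) | polynomial |
| On-path | $\sqrt{H^3SAK}+H^4SA$ | $\sqrt{H^2SK}(\sqrt H+\sqrt A)+H^4S$ | superpolynomial |
| Choice | $H^{4/3}S^{1/3}K^{2/3}$, tight for large $K$ | | |

Thus the rejected options are needed to learn the model, but they do not improve the minimax regret rate. Our algorithm also covers stochastic action sets and takes $O(AH\log K)$ time per episode. Merlis (2024) raised both stochastic action sets and model-free learning as open directions under full feedback.

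**Outline.** Section 2 defines the feedback models, and Section 3 separates on-path from full feedback. Section 4 treats regret with on-path feedback, and Section 5 treats choice feedback. Section 6 concludes. All proofs are in the appendix.

**Related Work.** The closest work is Merlis (2024). Later papers study joint and batched multi-step lookahead (Merlis, 2026), PAC bounds (Pla et al., 2026a), and multi-step transition information (Pla et al., 2026b; Lu et al., 2026). In all of them, the learner receives the lookahead observations or has a simulator. Partial feedback has been studied for prophet problems and related problems with independent values (Gatmiry et al., 2024; Agarwal et al., 2024). We know of no earlier regret bound for general lookahead MDPs in which the lookahead is withheld from the learner.

Without lookahead, optimistic Q-learning has regret $\tilde O(\sqrt{H^4SAK})$ (Jin et al., 2018). The extra $\sqrt H$ can be removed by reference values (Zhang et al., 2020) or by momentum (Ménard et al., 2021). Both methods evaluate *two* value functions on the *same* sample, which is impossible for a lookahead backup when only the winning option is reported. We take the momentum idea, and the outline of its analysis, from Ménard et al. (2021). Our contribution is a way to measure the momentum term by acting.

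That measurement rests on the envelope theorem (Milgrom and Segal, 2002). Estimating an envelope integral at one random point is a known device for computing truthful payments (Archer et al., 2004; Babaioff et al., 2015). Recovering values from choices is classical in econometrics (Hotz and Miller, 1993). Cesa-Bianchi et al. (2025) obtained a $K^{2/3}$ rate in a one-step taxation problem, where welfare is likewise an integral of observed demand. Finally, the parity construction behind Section 3 follows statistical-query lower bounds for conjunctions (Gupta et al., 2011; Feldman, 2012), and its analysis uses chi-square contraction (Acharya et al., 2020).

## 2 Setting and Notations

We use the episodic tabular model of Merlis (2024). At step $h$ in state $s$, each action $a$ has a random reward $R(a)\in[0,1]$ with mean $r_h(s,a)$, and a random next state $s'(a)\sim P_h(\cdot|s,a)$. Different steps are independent, while different actions may be arbitrarily dependent.

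**Lookahead.** *Reward*, *transition* and *joint* lookahead reveal, respectively, all the rewards, all the next states, or both. Whatever is not revealed is drawn after the action, independently of what was revealed. A lookahead policy maps the step, the state and the revealed vector to a distribution over actions. In the three cases, the optimal value $V_h^*(s)$ equals
$$\mathbb E\max_a\{R(a)+P_hV^*_{h+1}(s,a)\},\qquad \mathbb E\max_a\{r_h(s,a)+V^*_{h+1}(s'(a))\},\qquad \mathbb E\max_a\{R(a)+V^*_{h+1}(s'(a))\},$$
with $V^*_{H+1}=0$ (Merlis, 2024, 2026).

**Feedback.** Before episode $k$, the learner chooses a lookahead policy $\pi^k$, possibly at random. An agent executes it and reports one of the following.

- *Choice feedback:* the visited states and the chosen actions.
- *On-path feedback:* the above, and the collected rewards.
- *Full feedback:* the above, and all revealed vectors.

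The regret is $\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)$. The initial states are fixed or drawn before the interaction, and are not disclosed in advance.

**Other Notations.** The number of episodes $K$ is known. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides polylogarithmic factors.

## 3 Comparing Full and On-Path Feedback

Suppose that two actions each lead to a good state $g$ or a bad state $b$. Let the policy prefer, in order, $(a_1,g),(a_2,g),(a_1,b),(a_2,b)$. Whenever $a_1$ leads to $g$, the outcome of $a_2$ is lost. Both actions may be played often, yet no amount of such data reveals $\Pr(s'(a_1)=s'(a_2)=g)$. This probability is needed as soon as the first two preferences are swapped.

One might hope to repair this by trying polynomially many policies. To rule this out, consider *reward-free exploration* (Jin et al., 2020). The learner explores for $K$ episodes from a fixed initial state, and is then given a deterministic reward function with values in $[0,1]$. For every MDP and every reward function, it must return an $\epsilon$-optimal lookahead policy with probability at least $3/4$.

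**Theorem 1.** *Consider reward-free exploration with transition lookahead.*

1. *With full feedback, $\mathrm{poly}(S,A,H,1/\epsilon)$ episodes suffice.*
2. *Let $S=4$, $A\ge2$, $H\ge3$, $1\le d\le A$ and $\epsilon<(H-2)2^{-d-2}$. With on-path feedback, at least $\binom Ad/(8AH)$ episodes are necessary.*

The proof is in Appendix D. For $\epsilon=1$, $A=H$ and $d=\lfloor\log_2H\rfloor-3$, the lower bound is $H^{\Omega(\log H)}$.

The analyses of Merlis (2024) use estimates that are accurate for all continuation values, or all preference lists, at once. Theorem 1 shows that on-path feedback cannot in general supply such estimates at polynomial cost, so we need a different approach.

## 4 Learning with On-Path Feedback

We treat all types of lookahead through one abstraction, which we call a *menu process*. It has layers of nodes $\mathcal X_1,\dots,\mathcal X_{T+1}$, with $N$ nodes in the first $T$ layers. A visit to $x\in\mathcal X_h$, $h\le T$, draws a fresh finite nonempty *menu* of options from an unknown distribution that depends on $x$.

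An option is a pair $(\rho,c)$ with $c=(y,z)$. Here $\rho\in[0,1]$ is a visible reward, $z\in\mathcal X_{h+1}$ is the next node, and $y$ is either $\emptyset$ or one of $M$ *labels*. Each label belongs to one layer. A labeled option has $\rho=0$ and instead pays a fresh hidden reward in $[0,1]$, whose distribution depends only on $y$ and has mean $r(y)$. We set $r(\emptyset)=0$.

| Model | Options $(\rho,y,z)$ at node $(h,s)$ | $T$ | $N$ | $M$ |
|---|---|---|---|---|
| Joint | $(R(a),\emptyset,(h+1,s'(a)))$ | $H$ | $SH$ | $0$ |
| Transition | $(0,(h,s,a),(h+1,s'(a)))$ | $H$ | $SH$ | $SAH$ |
| Reward | $(R(a),\emptyset,(h,s,a))$ | $2H$ | $SH(A+1)$ | $0$ |

In the last row, the intermediate node $(h,s,a)$ has the single option $(0,\emptyset,(h+1,s'))$, with $s'\sim P_h(\cdot|s,a)$. Stochastic action sets (Boutilier et al., 2018) use the same nodes: only available actions appear in the menu at $(h,s)$, and the reward is paid at $(h,s,a)$.

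A *table* $u$ is a real function of $c$. When the learner *posts* $u$ at a node, the agent takes an option that maximizes the score $\rho+u(c)$, with ties broken by any fixed rule. Define
$$\Phi_x(u)=\mathbb E\max_{(\rho,c)\in\text{menu at }x}\{\rho+u(c)\}.$$
The Bellman equations become $V^*(x)=\Phi_x(u^*)$, where $u^*(y,z)=r(y)+V^*(z)$ and $V^*=0$ on $\mathcal X_{T+1}$.

The winning score is an unbiased estimate of $\Phi_x$ at the posted table. The next proposition shows that one visit can also measure the *difference* between two tables.

**Proposition 1.** *Let $u,w$ be tables, and let $t$ be uniform on $[0,1]$ and independent of the menu. If $(\rho,c)$ is the option taken when $(1-t)u+tw$ is posted at $x$, then*
$$\mathbb E[w(c)-u(c)]=\Phi_x(w)-\Phi_x(u).$$

This estimate is small when the tables are close, is nonnegative when $w\ge u$, and does not use $\rho$.

### 4.1 Regret-Minimization with On-Path Feedback

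For $\delta\in(0,1)$, set
$$L=\ln\frac{16(N+M)K}{\delta},\qquad \ell=1+\ln K,\qquad m=\lceil12T\ell\rceil,\qquad \lambda(i)=\Big\lceil\frac{mi}{m+1}\Big\rceil .$$
Subscripts below count visits to a node $x$, which we omit from the notation.

**Algorithm 1: Envelope Value Learning (EVL).** Initialize $\bar V(x)=T-h+1$ for $x\in\mathcal X_h$, $\bar r(y)=1$ for all labels, and $\bar r(\emptyset)=0$. The *current table* is $u(y,z)=\bar r(y)+\bar V(z)$. Let $u_i$ denote the table that is current during the $i$-th visit to $x$. In each episode:

1. Draw one independent uniform number in $[0,1]$ for each layer.
2. At each node whose next visit is its $i$-th, post $(1-t_i)u_i+t_iu_{\lambda(i)}$, where $t_i$ is the number of its layer.
3. For each visited node, with $(\rho_i,c_i)$ the option taken, record
$$D_i=u_{\lambda(i)}(c_i)-u_i(c_i),\qquad Y_i=\rho_i+u_i(c_i)+t_iD_i .$$
4. After the episode, update each visited node. If it has had $n$ visits, let $\hat\sigma_n^2$ be the empirical variance of $Y_1,\dots,Y_n$, normalized by $n$, and set
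$$U_n=\frac1n\sum_{i=1}^n\big(Y_i-(m-3)D_i\big)+\hat\sigma_n\sqrt{\frac{2L}n}+\frac{m^2TL}n,\qquad \bar V(x)\leftarrow\min\{\bar V(x),\max\{U_n,0\}\}.$$
5. For each label used, set $\bar r(y)\leftarrow\min\{\bar r(y),\hat r_n(y)+\sqrt{L/n}\}$, where $\hat r_n(y)$ is its mean reward over its $n$ uses.

**Theorem 2.** *In any menu process, with probability at least $1-\delta$, EVL satisfies*
$$\mathrm{Reg}(K)=O\big(T\sqrt{NKL}+\sqrt{TMKL}+T^3NL^4\big).$$
*In particular, with on-path feedback its regret is*

- *$\tilde O\big(\sqrt{H^3SAK}+H^4SA\big)$ for reward lookahead and for stochastic action sets,*
- *$\tilde O\big(\sqrt{H^2SK}(\sqrt H+\sqrt A)+H^4S\big)$ for transition lookahead,*
- *$\tilde O\big(\sqrt{H^3SK}+H^4S\big)$ for joint lookahead.*

The proof is in Appendix B. The first leading term matches the lower bound of Domingues et al. (2021), and the second matches the lower bounds described by Merlis (2024, Section 5.1). These lower bounds already hold with full feedback. Compared with the upper bounds of Merlis (2024), our additive terms have one more factor of $H$, but are linear in $S$.

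To implement EVL, store the visit times of each node and each change of $\bar V$ and $\bar r$ with its time. An entry of an old table is then found by binary search. An episode takes $O(AH\log K)$ time, including the agent's maximizations.

### 4.2 Proof Concepts

Let $g_i=\Phi_x(u_i)-V^*(x)$ be the bias of the $i$-th backup, and let $G_n=\sum_{i\le n}g_i$. The plain average of winning scores has the optimal variance. However, its bias is about $G_n/n$, which includes the large errors of early tables. Keeping only the last $1/H$ fraction of the data would control the bias, but would cost $\sqrt H$ in the regret.

EVL keeps all the data and subtracts the outdated part of the bias. By Proposition 1, $D_i$ has conditional mean $g_{\lambda(i)}-g_i$. A drop in $g$ just after visit $j$ makes $j$ earlier backups outdated, and it is measured by about $j/m$ later visits. Multiplying by about $m$ therefore cancels it.

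Two costs remain. The multiplier amplifies the noise in $D_i$, and the agent acts on a partly outdated table. Both are controlled because $D_i\ge0$ and the means of the $D_i$ sum to at most $G_n/m$. Multiplicative concentration bounds the amplified noise by $G_n/m+m^2TL$, and the outdated table inflates the chosen score by at most $D_i$. In total, each layer multiplies the error of the next by $1+O(\ell/m)$, which compounds to a constant.

## 5 Learning with Choice Feedback

We now consider reward lookahead when the rewards are private to the agent. A table then acts as a list of subsidies, and the learner sees only which action is taken. Adding a constant to all rewards at a state does not change the response to any table, so a normalization is needed. We assume a known *outside option* $a_0$ whose reward is always zero. Its transitions are arbitrary and unknown.

At the node $x=(h,s)$, write $u(a)$ for the table entry of action $a$.

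**Proposition 2.** *Let $\bar u=\max_au(a)$, and let $t$ be uniform on $[0,1]$ and independent of the rewards. Post $u$ with the entry of $a_0$ replaced by $\bar u+t$. Then $Z=\bar u+\mathbb 1\{a_0\text{ is not taken}\}$ has mean $\Phi_x(u)$.*

We call this experiment an *audit*. It may cost order $H$, since the outside option can ruin the episode.

### 5.1 Regret-Minimization with Choice Feedback

**Algorithm 2: EVL with audits.** Let $q=\lceil(H^2K/S)^{1/3}\rceil$. Run EVL with the following changes at the nodes $x=(h,s)$.

1. If $x$ has had $j\ge0$ audits and exactly $jq$ visits, the next arrival at $x$ is an audit of the current table, with result $Z_{j+1}$. The audit and all later steps of that episode do not count as visits, and the later steps are discarded.
2. After the $n$-th visit there have been $J=\lceil n/q\rceil$ audits. Use
$$U_n=\frac1J\sum_{j=1}^JZ_j-\frac{m-3}n\sum_{i=1}^nD_i+\sqrt{\frac LJ}+\frac{(m^2L+q)T}n .$$

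No reward is used, since $\rho=0$ at the remaining nodes.

**Theorem 3.** *Consider reward lookahead with an outside option and choice feedback.*

1. *With probability at least $1-\delta$, Algorithm 2 has regret $\tilde O\big(H^{4/3}S^{1/3}K^{2/3}+\sqrt{H^3SAK}+H^4SA\big)$.*
2. *If $S\ge3$, $A\ge2$, $H\ge4$ and $K\ge SH$, every learner has expected regret $\Omega(H^{4/3}S^{1/3}K^{2/3})$ on some instance.*

The proof is in Appendix C. The bounds match up to logarithms once $K\ge S\max\{HA^3,H^4A^{3/2}\}$, and the resulting rate does not depend on $A$. The lower bound allows all lookahead policies, including those that use the action to signal the reward.

### 5.2 Proof Concepts

The variables $D_i$ depend only on choices, so changes in $\Phi_x$ can still be tracked on every visit. Audits are needed only to fix its level, which is one number per state and step. Auditing once every $q$ visits costs about $H^2K/q$ and leaves an estimation error of about $H\sqrt{qSK}$. Our choice of $q$ balances the two.

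For the lower bound, we build order $SH$ independent binary decisions. Information about any of them can be obtained only by risking a transition to a state with no further reward.

## 6 Conclusions and Future Work

For large $K$, a learner that never sees the rejected options attains the same regret rate as one that records them, even though it cannot learn the model efficiently. Hiding the collected rewards as well raises the exponent of $K$ from $1/2$ to $2/3$.

Three questions remain open. We do not know whether the additive $H^4$ terms can be removed under on-path feedback. We have no upper bound matching Theorem 1(2). Finally, overlapping multi-step lookahead does not produce fresh menus, so our analysis does not apply to it.

## A Structure of the Appendix

Appendix B proves Proposition 1 and Theorem 2. It defines a good event, proves optimism on that event, and then bounds the regret. Appendix C adapts the argument to choice feedback and proves the matching lower bound. Appendix D proves Theorem 1. Appendices E and F contain a deterministic lemma and the concentration results we use.

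## B Proofs for On-Path Feedback

### B.1 Data Generation Process

For each node, draw $K$ independent menus in advance, and use the $i$-th on its $i$-th visit. Do the same for the hidden rewards of each label. The *past* of a visit consists of the initial nodes and all menus, uniform numbers and rewards of earlier steps. The uniform number of a layer does not affect earlier layers of its episode. Hence $t_i$ and the $i$-th menu are independent of each other and of the past.

By construction, the current table never increases and all scores lie in $[0,T]$. In particular, $D_i,Y_i\in[0,T]$. Also $m\ge12$ and $1\le\ell\le L$.

Fix a node $x$, and let $n_x$ be its total number of visits. Let $Y_i^*$ be the maximum of $\rho+u^*(c)$ over its $i$-th menu. These variables are i.i.d. with mean $V^*(x)$. Let $\sigma_x^2$ be their variance, and let $(\hat\sigma_n^*)^2$ be the empirical variance of the first $n$. Define
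$$g_i=\Phi_x(u_i)-V^*(x),\quad G_n=\sum_{i\le n}g_i,\quad \Delta_n=\sum_{i\le n}(g_{\lambda(i)}-g_i),\quad E_n=\sum_{i\le n}|Y_i-Y_i^*|.$$
Let $\gamma_i$ be the mean of $|Y_i-Y_i^*|$ given the past. The *gap* of a visit is
$$\mathrm{gap}_i=Y_i^*-\rho_i-u^*(c_i)\in[0,T].$$
We write $\mathrm{Gap}$ for the sum of the gaps over all visits to all nodes.

### B.2 Properties of Menu Processes

*Proof of Proposition 1.* Fix the menu and let
$$\phi(t)=\max_{(\rho,c)}\{\rho+u(c)+t(w(c)-u(c))\}.$$
This is a maximum of finitely many affine functions. Outside finitely many values of $t$, every maximizer has slope $w(c)-u(c)=\phi'(t)$. The mean of this slope over $t$ is therefore $\phi(1)-\phi(0)$. Taking the expectation over the menu gives the claim. ∎

**Lemma 1.** *Let $x_1,\dots,x_{T+1}$ be the trajectory of any policy $\pi$ from a given $x_1$. The expected sum of its gaps is $V^*(x_1)-V^\pi(x_1)$, and $\mathbb E\sum_{h\le T}\sigma^2_{x_h}\le2T^2$.*

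*Proof.* Let $Y^*_{(h)}$ be the best score under $u^*$ at step $h$. Its conditional mean is $V^*(x_h)$. The expected gap at step $h$ is thus $\mathbb E[V^*(x_h)-V^*(x_{h+1})]$ minus the expected reward at that step. Summing over $h$ proves the first claim.

For the second, use $V^*(x_{T+1})=0$ and $0\le V^*(x_{h+1})\le Y^*_{(h)}\le T$:
$$\mathbb E\sum_h\sigma^2_{x_h}\le\mathbb E\sum_h\big[(Y^*_{(h)})^2-V^*(x_{h+1})^2\big]\le2T\,\mathbb E\sum_h\big[Y^*_{(h)}-V^*(x_{h+1})\big]=2TV^*(x_1).\qquad∎$$

### B.3 The Good Event – Concentration

Let $\mathbb G$ be the event that the following all hold.

- **(G1)** For all $x$ and $n\le n_x$,
$$\Big|E_n-\sum_{i\le n}\gamma_i\Big|\le\frac1m\sum_{i\le n}\gamma_i+mTL,\qquad \Big|\sum_{i\le n}D_i-\Delta_n\Big|\le\frac{\Delta_n}m+mTL.$$
- **(G2)** For all $x$ and $n\le K$,
$$\Big|\sum_{i\le n}Y_i^*-nV^*(x)\Big|\le\hat\sigma_n^*\sqrt{2nL}+3TL,\qquad n(\hat\sigma_n^*)^2\le2n\sigma_x^2+T^2L.$$
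- **(G3)** For all labels $y$ and $n\le K$, $|\hat r_n(y)-r(y)|\le\sqrt{L/n}$.
- **(G4)** $\mathrm{Reg}(K)\le2\,\mathrm{Gap}+4T^2L$ and $\sum_xn_x\sigma_x^2\le4T^2K+T^3L$.

**Lemma 2.** *The event $\mathbb G$ fails with probability at most $13\delta/16$.*

*Proof.* By Proposition 1, $D_i$ has conditional mean $g_{\lambda(i)}-g_i$. So (G1) follows from Lemma 5 with $C=T$ and $\eta=1/m$.

The first part of (G2) is Lemma 6. For the second, note that $n(\hat\sigma_n^*)^2\le\sum_{i\le n}(Y_i^*-V^*(x))^2$, and apply Lemma 5 with $C=T^2$ and $\eta=1$. Item (G3) is Hoeffding's inequality.

For (G4), apply Lemma 5 over episodes, conditioning on the earlier episodes, $\pi^k$ and the initial node. Lemma 1 controls the conditional means. Use $(C,\eta)=(T^2,1/2)$ for the sum of gaps in an episode and $(T^3,1)$ for the sum of variances.

The total failure probability is at most $(4N+3NK+2N+2MK+4)e^{-L}\le13(N+M)Ke^{-L}$. ∎

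### B.4 Optimism of the Value Estimates

**Lemma 3.** *On $\mathbb G$, the current table always satisfies $u\ge u^*$. Moreover, for all $x$ and $1\le n\le n_x$,*
$$0\le U_n-V^*(x)\le g_{\lambda(n)}+\frac{8G_n}{mn}+4\sigma_x\sqrt{\frac Ln}+\frac{3m^2TL}n.\tag{1}$$

*Proof.* We show by induction over episodes that $\bar V\ge V^*$. This holds initially, and $\bar r\ge r$ holds throughout by (G3). It therefore suffices to prove (1) assuming $u_1\ge\dots\ge u_n\ge u^*$.

Under this assumption, monotonicity of $\Phi_x$ gives $T\ge g_1\ge\dots\ge g_n\ge0$. Lemma 4 then yields
$$0\le G_n-m\Delta_n\le ng_{\lambda(n)}+mT.\tag{2}$$
The posted table lies between $u_i$ and $u_{\lambda(i)}$, and $Y_i$ is its winning score. Hence $Y_i\ge Y_i^*$ and $g_i\le\gamma_i\le g_{\lambda(i)}$. By (G1) and (2),
$$(1-\tfrac1m)G_n-mTL\le E_n\le(1+\tfrac1m)^2G_n+mTL,\tag{3}$$
$$(m-4)\Delta_n-(m-3)mTL\le(m-3)\sum_{i\le n}D_i\le(m-2)\Delta_n+(m-3)mTL.\tag{4}$$

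Let $F_n=\sum_{i\le n}Y_i^*-nV^*(x)+\hat\sigma_n\sqrt{2nL}$. Then
$$n(U_n-V^*(x))=F_n+E_n-(m-3)\sum_{i\le n}D_i+m^2TL.\tag{5}$$
The empirical standard deviation is a seminorm bounded by the root mean square, so
$$|\hat\sigma_n-\hat\sigma_n^*|\sqrt{2nL}\le\sqrt{2TLE_n}\le\frac{E_n}m+\frac{mTL}2 .$$
Combining this with (G2) and $3+2\sqrt2\le m/2$ gives
$$-\frac{E_n}m-mTL\le F_n\le4\sigma_x\sqrt{nL}+\frac{E_n}m+mTL.\tag{6}$$

Substitute (3), (4) and (6) into (5). For the lower bound, $(1-\frac1m)^2\ge1-\frac2m$ gives
$$n(U_n-V^*(x))\ge(1-\tfrac2m)(G_n-m\Delta_n)+mTL\ge0.$$
For the upper bound, $(1+\frac1m)^3\le1+\frac4m$ and $\Delta_n\le G_n/m$ give
$$n(U_n-V^*(x))\le G_n-m\Delta_n+\frac{8G_n}m+4\sigma_x\sqrt{nL}+2m^2TL.$$
Applying (2) completes the proof. ∎

### B.5 Regret Analysis

*Proof of Theorem 2.* Assume $\mathbb G$, and write $G_x=G_{n_x}$.

**Overestimation at a node.** Let $W_x$ be the sum, over all visits to $x$, of $\bar V(x)-V^*(x)$ at the time of the visit. The first visit contributes at most $T$, and visit $n+1$ contributes at most $U_n-V^*(x)$. By (2),
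$$\sum_{n\le n_x}g_{\lambda(n)}=G_x+\Delta_{n_x}\le(1+\tfrac1m)G_x.$$
Sum (1) over $n$, using $G_n\le G_x$ and $\sum_{n\le K}1/n\le\ell$. This gives
$$W_x\le\Big(1+\frac{9\ell}m\Big)G_x+b_x,\qquad b_x=8\sigma_x\sqrt{n_xL}+4m^2TL\ell .\tag{7}$$

**Passing to the next layer.** Every visit satisfies the identity
$$(Y_i-Y_i^*)+\mathrm{gap}_i=(u_i-u^*)(c_i)+t_iD_i .$$
By (G1) and (2), $\sum_{i\le n_x}D_i\le2G_x/m+mTL$. Together with (3), this yields
$$\Big(1-\frac3m\Big)G_x+\sum_{i\le n_x}\mathrm{gap}_i\le\sum_{i\le n_x}(u_i-u^*)(c_i)+2mTL.\tag{8}$$
Let $\Lambda_h$ be the sum of $\bar r(y)-r(y)$ over the options taken in layer $h$, evaluated when they are taken. The current table is constant within an episode, so
$$\sum_{x\in\mathcal X_h}\sum_{i\le n_x}(u_i-u^*)(c_i)=\Lambda_h+\sum_{x\in\mathcal X_{h+1}}W_x,\tag{9}$$
where $W_x=G_x=b_x=0$ on the last layer.

Let $\kappa=1+2/T$. Since $m\ge12T\ell$, we have $1+9\ell/m\le\kappa(1-3/m)$. Put $\Gamma_h=(1-3/m)\sum_{x\in\mathcal X_h}G_x\ge0$, and let $\mathrm{Gap}_h$ be the sum of gaps in layer $h$. Then (7)–(9) give
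$$\Gamma_h+\mathrm{Gap}_h\le\kappa\Gamma_{h+1}+\Lambda_h+\sum_{x\in\mathcal X_{h+1}}b_x+2mTL|\mathcal X_h| .$$
Multiply by $\kappa^{h-1}\in[1,e^2]$ and sum over $h\le T$. The terms $\Gamma_h$ telescope, leaving
$$\mathrm{Gap}\le e^2\Big(\sum_h\Lambda_h+\sum_xb_x+2mTLN\Big).\tag{10}$$

**Bounding the sums.** By (G3), a label used $n\ge1$ times contributes at most $1+4\sqrt{nL}\le5\sqrt{nL}$. There are at most $TK$ uses in total, so Cauchy–Schwarz gives $\sum_h\Lambda_h\le5\sqrt{TMKL}$. By Cauchy–Schwarz and (G4),
$$\sum_x\sigma_x\sqrt{n_xL}\le\sqrt{NL(4T^2K+T^3L)}.$$
Finally, $m^2TL\ell=O(T^3L^4)$. Substituting these bounds into (10) and using (G4) proves the general bound. The three special cases follow from the table in Section 4. ∎

## C Proofs for Choice Feedback

### C.1 Regret Analysis

*Proof of Proposition 2.* Let $\xi=\max_a\{R(a)+u(a)\}-\bar u$, which lies in $[0,1]$. The original score of $a_0$ is at most $\bar u$. Hence, for $t\notin\{0,\xi\}$, the action $a_0$ is rejected exactly when $\xi>t$. It follows that $\mathbb EZ=\bar u+\mathbb E\xi=\Phi_x(u)$. ∎

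*Proof of Theorem 3(1).* Use separate sequences of menus for visits, audits and discarded steps. The type of a step is determined before its menu is drawn. All quantities in Appendix B are defined over visits as before, although the learner no longer observes $Y_i$ at the nodes $(h,s)$.

**Good event.** Let $B$ be the total number of audits. A node $x=(h,s)$ has at most $1+n_x/q$ of them, so $B\le SH+HK/q$.

Stop the telescoping sum of Lemma 1 at the audit. The regret of an episode is then at most the expectation of the sum of its visit gaps plus $T\cdot\mathbb 1\{\text{an audit occurs}\}$. This variable lies in $[0,T^2]$. Hence Lemma 2 holds with $\mathrm{Gap}+TB$ in place of $\mathrm{Gap}$ in (G4). The variance bound is unaffected, since visits form a subset of all steps.

Let $v_j$ be the current table at the $j$-th audit of $x$. Given the past, $Z_j$ has mean $\Phi_x(v_j)$ and lies in a known interval of length one. By the Azuma–Hoeffding inequality,
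$$\Big|\sum_{j\le J}\big(Z_j-\Phi_x(v_j)\big)\Big|\le\sqrt{JL}\quad\text{for all }x\text{ and }J,\tag{11}$$
except with probability $2NKe^{-2L}\le\delta/8$. Assume that all these events hold.

**Optimism.** We repeat the induction of Lemma 3. Nothing changes at the nodes $(h,s,a)$. At a node $x=(h,s)$, inequalities (2)–(4) still hold. Let $f_j=\Phi_x(v_j)-V^*(x)\in[0,T]$, and let $\bar f$ be the mean of $f_1,\dots,f_J$.

Visits $(j-1)q+1,\dots,jq$ occur after audit $j$ and before audit $j+1$. Since the tables never increase,
$$q\sum_{j=2}^Jf_j\le G_n\le q\sum_{j=1}^Jf_j.$$
As $0\le qJ-n<q$, this implies $|n\bar f-G_n|\le qT$. By (11) and $J\ge n/q$,
$$0\le n(U_n-V^*(x))-\Big(G_n-(m-3)\sum_{i\le n}D_i+m^2TL\Big)\le2\sqrt{qnL}+2qT .$$
By (2) and (4), the expression in the large parentheses lies between $0$ and $ng_{\lambda(n)}+4G_n/m+3m^2TL$. Thus (1) holds at $x$, with $\sigma_x$ replaced by $\sqrt q$ and with $2qT/n$ added to the upper bound.

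**Regret.** At the nodes $(h,s)$, inequality (7) now holds with
$$b_x=8\sqrt{qn_xL}+4m^2TL\ell+2qT\ell.$$
Inequality (8) is unchanged. Identity (9) becomes an upper bound after adding $T$ for each audit in layer $h+1$. Repeating the rest of Appendix B.5 gives
$$\mathrm{Reg}(K)=\tilde O\Big(\sqrt{H^3SAK}+H^4SA+H\sqrt{qSK}+qH^2S+\frac{H^2K}q\Big).$$
Let $q_0=(H^2K/S)^{1/3}$, so that $q_0\le q\le q_0+1$. Both $H\sqrt{q_0SK}$ and $H^2K/q_0$ equal $H^{4/3}S^{1/3}K^{2/3}$. The term $q_0H^2S$ is the geometric mean of this quantity and $H^4S$. The claim follows. ∎

### C.2 Lower Bound

*Proof of Theorem 3(2).* Let $n=\lfloor(S-1)/2\rfloor$, $J=\lfloor H/4\rfloor$ and $\epsilon=\frac14(SH/K)^{1/3}\le\frac14$.

**Instances.** The states are the pairs $(j,b)\in[n]\times\{\pm1\}$ and an absorbing sink with zero reward. An instance is indexed by $\theta\in\{\pm1\}^{[J]\times[n]}$. Each episode starts at $(j,+1)$ for an independent uniform $j$. For $\tau\in[J]$:

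- At step $2\tau-1$, all rewards are zero. From $(j,+1)$, action $a_0$ leads to $(j,+1)$, and all other actions lead to $(j,-1)$.
- At step $2\tau$ in state $(j,b)$, a fixed action $a_1\ne a_0$ has a Bernoulli reward of mean $\frac12+\epsilon b\theta_{\tau,j}$. It leads to $(j',+1)$ for a fresh uniform $j'$. All other actions pay zero and lead to the sink. We call taking one of them an *exit*.

After step $2J$, the state stays fixed. Action $a_1$ then pays $1$ outside the sink, and all other rewards are zero.

For $e=(\tau,j)$, let $p_{k,e}$ be the probability that $\pi^k$ moves from $(j,+1)$ to $(j,-\theta_e)$ at step $2\tau-1$. Such a move has gap $2\epsilon$, and an exit has gap at least $H/2$. Let $\beta_k$ be the probability that $\pi^k$ exits. Each decision $e$ is reached with probability at least $(1-\beta_k)/n$. Given $\pi^k$, the expected regret of episode $k$ is therefore at least
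$$\frac{2\epsilon(1-\beta_k)}n\sum_ep_{k,e}+\frac H2\beta_k\ \ge\ \frac{2\epsilon}n\sum_ep_{k,e}+\frac H4\beta_k,\tag{12}$$
where we used $2\epsilon J\le H/4$.

**Information.** Let $\theta^e$ be $\theta$ with coordinate $e=(\tau,j)$ flipped. The flip affects only the conditional law of the observed action at step $2\tau$ in the states $(j,\pm1)$. At such a step, let $\nu_0,\nu_1$ be the action distributions given reward $0$ and $1$, and let $\alpha_0,\alpha_1$ be their exit probabilities.

The two instances mix $\nu_0$ and $\nu_1$ with weights in $[\frac14,\frac34]$ that differ by $2\epsilon$. Bounding KL by chi-square, the divergence at this step is at most
$$\sum_a\frac{4\epsilon^2(\nu_1(a)-\nu_0(a))^2}{(\nu_0(a)+\nu_1(a))/4}\le16\epsilon^2\|\nu_1-\nu_0\|_1\le32\epsilon^2(\alpha_0+\alpha_1).$$
The exit probability at this step is at least $(\alpha_0+\alpha_1)/4$. Let $\mathbb P_\theta$ be the law of the learner's policies and observations. The chain rule gives
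$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^e})\le128\epsilon^2\,\mathbb E_\theta[\text{number of exits at }e].$$

**Conclusion.** Draw $\theta$ uniformly, and let $Q$ be the expected total number of exits. If $Q>nJ/(256\epsilon^2)$, then by (12) the expected regret is at least $HnJ/(1024\epsilon^2)$.

Otherwise, the average of the divergences over $(\theta,e)$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. The wrong move under $\theta$ is the right move under $\theta^e$, so
$$\mathbb E_\theta p_{k,e}+\mathbb E_{\theta^e}p_{k,e}\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^e}).$$
Hence the average of $p_{k,e}$ is at least $1/4$ for every $k$, and (12) gives expected regret at least $\epsilon JK/2$.

Since $n\ge S/4$ and $J\ge H/8$, both bounds are $\Omega(H^{4/3}S^{1/3}K^{2/3})$. ∎

## D Proofs for Reward-Free Exploration

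*Proof of Theorem 1(1).* We use the standard argument with known and unknown states. Let $\eta=\epsilon/(5H^2)$. The backup $u\mapsto\mathbb E\max_au(a,s'(a))$ and its empirical version are 1-Lipschitz in the supremum norm. By Hoeffding's inequality and a grid, with high probability the first $n_0=\tilde O(SAH^2/\eta^2)$ full observations at each $(h,s)$ estimate it within $\eta$ for all $u\in[0,H]^{A\times S}$. Call $(h,s)$ *known* once it has $n_0$ observations.

Consider any problem that stops at the first unknown pair. By backward induction, value iteration with the empirical backups is within $H\eta$ of both the optimal value and the true value of its greedy policy.

Explore with the greedy policy for the payoff "1 upon reaching an unknown pair". While its empirical value exceeds $2H\eta$, each episode reaches an unknown pair with probability at least $H\eta$. This can happen at most $SHn_0$ times. So, with high probability, the empirical value is at most $2H\eta$ after $\tilde O(Sn_0/\eta)$ episodes. At that point, every policy reaches an unknown pair with probability at most $3H\eta$.

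For any reward function, the greedy policy of the stopped problem then loses at most $2H\eta+3H^2\eta\le\epsilon$. ∎

*Proof of Theorem 1(2).* **Instances.** The states are $(b,x)\in\{\pm1\}\times\{0,1\}$, and the initial state is $(+1,0)$. At step 1, one action leads to $(+1,0)$ and the others lead to $(-1,0)$.

For a set $I$ of $d$ actions and $X\in\{0,1\}^A$, let $\chi_I(X)=(-1)^{\sum_{a\in I}X_a}$. In the instance $(I,\theta)$, with $\theta\in\{\pm1\}$, every later step from $(b,x)$ draws $X$ with probability
$$2^{-A}\big(1+\tfrac12\theta b\chi_I(X)\big)$$
and sets $s'(a)=(b,X_a)$. Let $\mathbb P_{I,\theta}$ be the law of the exploration data. Let $\mathbb P_0$ be its law when $X$ is uniform.

**Planning reveals $\theta$.** Consider the reward that is zero at step 1 and equals $(x+\mathbb 1\{a\in I\})/2$ afterwards. At steps $2,\dots,H-1$, the action affects the return only through $(\mathbb 1\{a\in I\}+X_a)/2$. The expected maximum of this quantity is
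$$1-\tfrac12\Pr(X_a=0\ \text{for all }a\in I)=1-2^{-d-1}\big(1+\tfrac12\theta b\big).$$
So the branch $b=-\theta$ is better by $(H-2)2^{-d-1}>2\epsilon$. An $\epsilon$-optimal policy must enter it with probability above $1/2$.

A successful learner, given this reward function, therefore identifies $\theta$ with probability at least $3/4$. Hence $\mathrm{TV}(\mathbb P_{I,+1},\mathbb P_{I,-1})\ge1/2$. By the triangle inequality and Pinsker's inequality,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{I,+1})+\mathrm{KL}(\mathbb P_0\|\mathbb P_{I,-1})\ge\tfrac14\quad\text{for every }I.\tag{13}$$

**Information.** At a step $h\ge2$, the learner observes $o=(a,X_a)$, which has $2A$ possible values. Condition on its history and its current policy, and let $f_o(X)\in[0,1]$ be the probability of $o$ given $X$. Under uniform $X$, put $p_o=\mathbb Ef_o$ and $\hat f_o(I)=\mathbb E[f_o\chi_I]$.

In the instance $(I,\theta)$, the outcome $o$ has probability $p_o\pm\hat f_o(I)/2\ge p_o/2$. Bounding KL by chi-square, the divergence at this step is at most
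$$\sum_{o:\,p_o>0}\frac{\hat f_o(I)^2}{2p_o}.$$
Parseval's identity gives $\sum_I\hat f_o(I)^2\le\mathbb Ef_o^2\le p_o$. So these divergences sum to at most $2A$ over all $(I,\theta)$.

In the chain rule, all expectations are taken under the same law $\mathbb P_0$. The left side of (13), summed over $I$, is thus at most $2AHK$. It follows that $2AHK\ge\frac14\binom Ad$. ∎

## E Auxiliary Lemmas

**Lemma 4.** *Let $m\ge1$ be an integer and $\lambda(i)=\lceil mi/(m+1)\rceil$. If $g_1\ge\dots\ge g_n\ge0$, then*
$$0\le\sum_{i\le n}g_i-m\sum_{i\le n}(g_{\lambda(i)}-g_i)\le ng_{\lambda(n)}+mg_1 .$$

*Proof.* Both inequalities are linear in $g$, and $g$ is a nonnegative combination of the sequences $\mathbb 1\{i\le j\}$ with $j\in[n]$. It suffices to treat one such sequence.

We have $\lambda(i)\le j$ exactly when $i\le j+\lfloor j/m\rfloor$. The middle expression therefore equals $j-m\min\{\lfloor j/m\rfloor,n-j\}$, which is nonnegative. If $\lambda(n)\le j$, it is at most $n=ng_{\lambda(n)}$. Otherwise, it equals $j-m\lfloor j/m\rfloor<m=mg_1$. ∎

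## F Existing Results

**Lemma 5** (a standard Freedman-type bound). *Let $X_i\in[0,C]$ be adapted, with conditional means $\mu_i$, and let $\eta\in(0,1]$. With probability at least $1-2e^{-L}$, for all $n$,*
$$\Big|\sum_{i\le n}(X_i-\mu_i)\Big|\le\eta\sum_{i\le n}\mu_i+\frac{CL}\eta .$$

*Proof.* We have $e^z\le1+z+z^2$ for $|z|\le1$, and the conditional variance of $X_i$ is at most $C\mu_i$. Hence
$$\exp\Big(\pm\frac\eta C\sum_{i\le n}(X_i-\mu_i)-\frac{\eta^2}C\sum_{i\le n}\mu_i\Big)$$
is a supermartingale for each sign. Ville's inequality gives the claim. ∎

**Lemma 6** (Audibert et al., 2009, Theorem 1). *Let $X_1,\dots,X_n\in[0,C]$ be i.i.d. with mean $\mu$, empirical mean $\bar X$ and empirical variance $\hat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2$. With probability at least $1-3e^{-L}$,*
$$|\bar X-\mu|\le\hat\sigma\sqrt{\frac{2L}n}+\frac{3CL}n .$$
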